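# A Maximum Principle for Integrated Rank-Weighted Depth, and the Overshoot of Its Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the integrated rank-weighted (IRW) median lies among the data. Off the affine hull of a distribution, IRW depth turns out to be a harmonic function on hyperbolic space. The median therefore never leaves the affine hull, and for planar data it never leaves the convex hull. In every dimension $d\ge3$, however, a variable confined to $[0,1]$ can receive an arbitrarily large value in the median. This happens when a binary variable, recorded in small units $w$, is appended to smooth planar data and marks the lighter side of a line through their median. If the planar median is unique, non-degenerate and at a point of positive density, the new coordinate of the median is asymptotic to an explicit positive multiple of $w\log(1/w)$. All of these results also hold for integrated dual depth.

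## 1. Introduction

A measure of location is expected to summarize data without extrapolating from them. On the line, this means that it lies between the smallest and largest observations. In $\mathbb R^d$, it means that it lies in the convex hull of the data, so that it obeys every linear inequality that the observations obey. The Tukey median has this property because Tukey depth is zero outside the hull. Integrated depths replace the minimum over directions in Tukey depth by an average, and they are typically positive everywhere. It is then unclear what keeps their maximizers among the data.

Throughout, $X\sim F$ is a random vector in $\mathbb R^d$, $F_u(t)=\Pr(X\cdot u\le t)$, and $U$ is uniform on the sphere $S^{d-1}$.

**Definition 1** (Ramsay, Durocher and Leblanc [6])**.** The *IRW depth* of $y\in\mathbb R^d$ is
$$D_{IRW}(y;F)=2\,\mathrm E\min\{F_U(y\cdot U),\,1-F_U(y\cdot U-)\}.$$

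We treat this depth together with its relatives.

**Definition 2.** A *profile* is a continuous function $\varphi$ on $[0,1]$ that satisfies $\varphi(t)=\varphi(1-t)$ and increases strictly from $0$ to $1$ on $[0,1/2]$. It is *regular* if it is concave on $[0,1]$ and of class $C^2$ on $[0,1/2)$. The associated *integrated depth* is
$$D(y;F)=\mathrm E\,\varphi\big(F_U(y\cdot U)\big).$$
A *median* of $F$ is any maximizer of $D(\cdot\,;F)$.

The profiles $\varphi_a(t)=1-|2t-1|^a$, $a>0$, give the family of location estimators proposed at the end of Section 3 of [6]. They are regular for $a\ge1$. The choice $a=2$ is the integrated dual (ID) depth of Cuevas and Fraiman [1]. The choice $a=1$ agrees with IRW depth except at atoms of $F$, and our results hold with either convention at atoms. Multiple maximizers are averaged in [6]. We always place all maximizers in a convex set, so our conclusions cover that average too.

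Earlier work on integrated depths covers consistency [1, 5], breakdown and computation [6], privacy [7] and an affine invariant version [8]. We have not found the hull question in this literature. It has been studied for other summaries. The spatial median lies in the convex hull, whereas the coordinatewise median of the three standard basis vectors of $\mathbb R^3$ misses even their affine hull; see [2, Proposition 9]. Li [4] shows that energy distance support points can leave a convex support. The closest precedent for our planar result is due to Wendell and Hurter [11]: in any normed plane, a sum of distances to finitely many points has a minimizer in their convex hull.

In Section 2 we show that every integrated depth is a Poisson integral off the affine hull of the data. This gives a maximum principle, which we complement with a convex hull theorem in the plane. Section 3 shows that, for every regular profile, the convex hull property fails by an unbounded factor when $d\ge3$. It also gives the exact rate of failure in a natural model, and shows that the IRW and ID medians of a smooth distribution can differ. Section 4 lists some open questions. Proofs are collected in Appendix A.

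## 2. Integrated Depth Outside the Data

### 2.1. Representation as a Poisson integral

Suppose that $F$ is concentrated on a proper affine subspace $V$, as is the case for any sample of size $n\le d$. The depth of a point outside $V$ is then an average of depths inside $V$. The weights depend on neither $F$ nor $\varphi$.

**Theorem 1.** *Let $\varphi$ be any profile. Suppose that $F$ is not a point mass and is concentrated on an affine subspace $V$ of dimension $k$, where $1\le k<d$. On $V$, the depth equals the depth computed within $V$. For $y\notin V$, let $x$ be its orthogonal projection onto $V$ and let $h=|y-x|$.*

1. *(Poisson Formula)*
$$D(y;F)=\frac{\Gamma(k)}{\pi^{k/2}\,\Gamma(k/2)}\int_V\Big(\frac{h}{h^2+|x-z|^2}\Big)^{k}D(z;F)\,dz. \tag{1}$$
2. *(Harmonicity) As a function of $(x,h)\in V\times(0,\infty)$, the depth is real analytic and satisfies*
$$\Delta_xD+\frac{\partial^2D}{\partial h^2}-\frac{k-1}{h}\,\frac{\partial D}{\partial h}=0. \tag{2}$$
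3. *(Maximum Principle) No point outside $V$ is a local maximizer of the depth.*

Equation (2) is the Laplace equation of $(k+1)$-dimensional hyperbolic space, and the kernel in (1) is its classical Poisson kernel; see [9]. No smoothness of $F$ is needed. For instance, the prostate data analyzed in [6] consist of 102 points in $\mathbb R^{6033}$. By Theorem 1, their IRW median can be computed in dimension at most 101, and there are no local maxima outside the affine hull at which hill-climbing could stop.

### 2.2. The planar case

In the plane, the affine hull can be replaced by the convex hull. The reason is that a short step toward the data along a halving line lowers the univariate depth in almost no direction.

**Theorem 2.** *Let $\varphi$ be any profile and let $F$ be a distribution on $\mathbb R^2$ that is not a point mass. No point outside the closed convex hull of the support of $F$ is a local maximizer of the depth.*

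**Corollary 1.** *For any profile and any $F$ on $\mathbb R^d$ that is not a point mass, every median lies in the affine hull of the support. If this affine hull has dimension at most two, every median lies in the closed convex hull of the support.*

## 3. The Deepest Point of Nearly Planar Data

By Theorem 1, appending a constant variable to the data has no effect on the median. We now append a variable that is nearly constant. Let $Z=(Z_1,Z_2)$ be a planar random vector with depth function $D_0$. We make three assumptions.

* **(A1)** $Z$ has a $C^1$ density $f$, and $f(z)+|\nabla f(z)|\le C(1+|z|)^{-2}$ for some $C$.
* **(A2)** The origin is the unique maximizer of $D_0$, and $D_0(x)=D_0(0)-\frac12x^\top Hx+o(|x|^2)$ with $H$ positive definite.
* **(A3)** $f(0)>0$ and $p=\Pr(Z_1\le0)>1/2$.

Up to a choice of axes, the condition on $p$ says that some line through the median does not halve the distribution. For $w>0$, let $F^w$ be the distribution of
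$$\big(Z_1,\ Z_2,\ w\,\mathbb 1(Z_1>0)\big).$$
The third variable takes only the values $0$ and $w$, and its univariate median is $0$.

**Theorem 3.** *Let $\varphi$ be a regular profile and assume (A1)–(A3). For any choice of medians $y^w$ of $F^w$,*
$$\lim_{w\downarrow0}\ \frac{y^w_3}{w\log(1/w)}=\kappa:=\frac{f(0)\,|\varphi'(p)|}{\pi\operatorname{tr}H}>0 .$$

Thus the median passes the less frequent value of the binary variable and exceeds it by an unbounded factor. The proof shows that a point at height $h\gg w$ above the origin gains depth of order $wh\log^2(1/h)$, from planes nearly parallel to $\{z_1=0\}$. By (1), it loses depth of order $h^2\log(1/h)$ for leaving the plane of the data. These effects balance at a height of order $w\log(1/w)$.

Assumption (A2) concerns a global maximum, so we give a distribution for which it can be checked exactly.

**Example 1: A density with threefold symmetry.**
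Let $k_0$ be a $C^\infty$ probability density on $\mathbb R$ that is positive exactly on $(1,2)$. Since $1,r^{-2},r^{-4}$ are linearly independent, there is a $C^\infty$ function $k_1$ with compact support in $(1,2)$ such that
$$\int k_1(r)\,dr=16,\qquad\int k_1(r)r^{-2}\,dr=\int k_1(r)r^{-4}\,dr=0 .$$
For small $\epsilon>0$, let $(R,S)\in(1,2)\times S^2$ have density
$$k_0(r)+\epsilon\,k_1(r)\,(s_1^3-3s_1s_2^2)$$
with respect to the product of Lebesgue measure and the uniform distribution. Put $Z=(RS_1,RS_2)$ and $\gamma=\frac12\int k_0(r)r^{-1}dr$.

**Proposition 1.** *For each regular profile and all sufficiently small $\epsilon>0$, this $Z$ is bounded and satisfies (A1)–(A3). For IRW and ID depth, the constants of Theorem 3 are*
$$\kappa_{IRW}=\frac{\epsilon f(0)}{2\gamma^2},\qquad\kappa_{ID}=\frac{\epsilon f(0)}{\pi\gamma^2}.$$

### 3.1. Consequences

The overshoot does not depend on the third variable being discrete, and it is inherited by samples.

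**Corollary 2.** *Let $\varphi$ be a regular profile, $d\ge3$ and $K>1$.*

1. *There is a distribution $F$ with a $C^\infty$ density, compactly supported in $\{x\in\mathbb R^d:0\le x_3\le1\}$, all of whose medians satisfy $y_3>K$.*
2. *For independent observations from this $F$, almost surely every sample median satisfies $y_3>K$ for all large $n$.*
3. *There is a compactly supported density on $\mathbb R^d$ with identity covariance matrix whose medians all lie in an open half-space disjoint from its support.*

The affine invariant IRW depth of Staerman, Mozharovskyi and Clémençon [8] is IRW depth after standardization by the covariance matrix. By part 3, its median can also leave the convex hull.

### 3.2. Comparison of the IRW and ID medians

It is stated in [6], following [1], that IRW and ID depth have the same deepest point when $F$ is continuous. This requires further assumptions. In Example 1, the ratio of the third coordinates of the two medians of $F^w$ tends to $\pi/2$, and the discrepancy survives smoothing.

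**Corollary 3.** *There is a compactly supported $C^\infty$ density on $\mathbb R^3$ whose IRW medians are strictly separated from its ID medians by a plane.*

## 4. Discussion

For every regular profile, the median respects all linear equations satisfied by the data. It is guaranteed to respect linear inequalities exactly when $d\le2$. In particular, although IRW depth dominates Tukey depth [6, Theorem 4], the IRW median of a smooth distribution can have Tukey depth zero. When a location estimate must satisfy constraints such as non-negativity, they should be imposed in the maximization.

The divergence in Theorem 3 is logarithmic, so a large overshoot in that model requires very unequal scales. We do not know the largest possible overshoot for a given ratio of diameter to width. We also do not know whether Corollary 2 holds for non-concave profiles, or whether the IRW median of a log-concave distribution always lies in its support.

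## Appendix A Proofs

We write $c$ and $C$ for positive constants that may change from line to line. Integrated depths are invariant under similarity transformations. If $y$ is not an atom of $F$, Fubini's theorem gives $\Pr(X\cdot u=y\cdot u)=0$ for almost every $u$. This is why Definitions 1 and 2 agree at such points when $\varphi=\varphi_1$.

**Lemma 1.** *For every profile, $D(y;F)\to0$ as $|y|\to\infty$. Suppose that $F$ has no atoms. Then the depth is continuous and medians exist. Moreover, if a closed set $E$ contains no median of $F$, then no function sufficiently close to $D(\cdot\,;F)$ in the supremum norm has a maximizer in $E$.*

*Proof.* If $|y\cdot u|>\rho$, then $F_u(y\cdot u)$ is within $\Pr(|X|>\rho)$ of $0$ or $1$. Also $\Pr(|y\cdot U|\le\rho)\to0$ as $|y|\to\infty$. Taking $\rho$ large proves the first claim.

Without atoms, $F_u$ is continuous at $y\cdot u$ for almost every $u$, and bounded convergence gives continuity. Hence the maximum is attained. If $E$ is non-empty and contains no median, the maximum is positive, and compactness shows that the supremum over $E$ is strictly smaller. Any perturbation by less than half of this gap has no maximizer in $E$. □

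***Proof. Theorem 1***

Take $V=\mathbb R^k\times\{0\}$ and $y=(x,z)$, with $h=|z|$. We may replace $U$ by a standard normal vector $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $v=\xi/|\xi|$, and let $G_v$ be the distribution function of $X\cdot v$. Dividing the inequality $X\cdot\xi\le x\cdot\xi+z\cdot\zeta$ by $|\xi|$ gives
$$D(y;F)=\mathrm E\,\varphi\big(G_v(x\cdot v+h\tau)\big). \tag{3}$$
Here $\tau$ is independent of $v$, and is distributed as a standard normal variable divided by an independent $\chi_k$ variable. The case $h=0$ is the assertion about points of $V$.

*Property 1:* Let $T$ be a standard normal vector in $\mathbb R^k$ divided by an independent $\chi_k$ variable, with $T$ independent of $v$. For each fixed unit vector $v$, the variable $T\cdot v$ has the distribution of $\tau$. So $(v,T\cdot v)$ and $(v,\tau)$ have the same distribution, and
$$D(y;F)=\mathrm E\,\varphi\big(G_v((x+hT)\cdot v)\big)=\mathrm E\,D(x+hT;F). \tag{4}$$
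The vector $T$ has the rescaled multivariate $t$ density $\Gamma(k)\pi^{-k/2}\Gamma(k/2)^{-1}(1+|t|^2)^{-k}$. This gives (1).

*Property 2:* Direct differentiation shows that the kernel in (1) solves (2) for each $z$. Near any $(x,h)$ with $h>0$, the kernel extends holomorphically in $(x,h)$ and is bounded by $C(1+|z|^2)^{-k}$. Since the depth is bounded, the integral is real analytic and solves (2).

*Property 3:* We use Hopf's strong maximum principle [3, Theorem 3.5]. It states that a $C^2$ solution of a uniformly elliptic linear equation, with bounded coefficients and no zero-order term, is constant on any ball in whose interior it attains its maximum.

A local maximum with $h>0$ would therefore make the depth locally constant. By analyticity it would be constant on $V\times(0,\infty)$, and by Lemma 1 the constant would be zero. However, $F$ is not a point mass, so for almost every $v$ we have $0<G_v<1$ on some interval. Since $\tau$ has a positive density, (3) is positive whenever $h>0$. This is a contradiction. □

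***Proof. Theorem 2 and Corollary 1***

Let $y$ lie outside the closed convex hull. There are a linear functional $\alpha$ and a number $\delta>0$ with $\alpha(X-y)\ge\delta$ almost surely. Choose a linear functional $\beta$ that is linearly independent of $\alpha$. After adding a multiple of $\alpha$ to $\beta$, we may assume that $0$ is a univariate median of $\beta(X-y)/\alpha(X-y)$.

Let $e$ satisfy $\alpha(e)=1$ and $\beta(e)=0$. For $0\le t<\delta$, put
$$y_t=y+te,\qquad\sigma_t=\frac{\beta(X-y_t)}{\alpha(X-y_t)}=\frac{\beta(X-y)}{\alpha(X-y)-t}.$$
All but one of the lines through $y_t$ have the form $\{z:\beta(z-y_t)=s\,\alpha(z-y_t)\}$. A uniform normal direction induces a positive density $g$ for the slope $s$, and $g$ does not depend on $t$. Only countably many of these lines carry mass, so
$$D(y_t;F)=\int_0^\infty\varphi\big(\Pr(\sigma_t>s)\big)g(s)\,ds+\int_{-\infty}^0\varphi\big(\Pr(\sigma_t<s)\big)g(s)\,ds .$$

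The sign of $\sigma_t$ does not depend on $t$, so both probabilities are at most $1/2$. Where $\sigma_0\ne0$, the magnitude $|\sigma_t|$ increases strictly with $t$. Hence both probabilities are non-decreasing in $t$. If $\Pr(\sigma_0\ne0)>0$, Fubini's theorem shows that one of them increases strictly on a set of slopes of positive measure. Then $D(y_t;F)>D(y;F)$ for all $t\in(0,\delta)$.

If instead $\sigma_0=0$ almost surely, then $D(y;F)=0$ and $F$ is concentrated on a line through $y$. Points off this line have positive depth, as shown in the proof of Theorem 1. In both cases $y$ is not a local maximizer.

For Corollary 1, Theorem 1 reduces the problem to the affine hull. If this is a plane, Theorem 2 applies. If it is a line, the depth on it is zero outside the closed convex hull and positive on some interval. □

***Proof. Theorem 3***

*Notation.* Write points of $\mathbb R^3$ as $(x,h)$. Let $D_w(x,h)$ be the depth with respect to $F^w$, allowing $w=0$, and let $D^*=D_0(0,0)$.

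Let $\theta$ be uniform on $[0,2\pi)$, and put $v=(\cos\theta,\sin\theta)$ and $b=x\cdot v$. Let $\tau$ be as in (3) with $k=2$. It has density $q(\tau)=\frac12(1+\tau^2)^{-3/2}$, and $\mathrm E|\tau|=1$. Define
$$G^\pm(t)=\Pr(Z\cdot v\le t,\ \pm Z_1>0),\qquad G=G^++G^-,$$
where the dependence on $\theta$ is suppressed. By (A1), the derivatives $\rho^\pm=(G^\pm)'$ are bounded uniformly in $\theta$ and $t$. As in (3),
$$D_w(x,h)=\mathrm E\,\varphi(\Gamma),\qquad\Gamma=G^+\big(b+\tau(h-w)\big)+G^-(b+\tau h). \tag{5}$$

A regular profile is Lipschitz. Set $\varphi'(1/2)=0$, and let $\omega=\varphi'(G(b))$, a bounded function of $(x,\theta)$. The functions $t\mapsto\mathrm E[\omega\,G^\pm(b+t\tau)]$ are even, with derivatives
$$N^\pm(x,t)=\mathrm E\big[\omega\,\tau\,\rho^\pm(b+t\tau)\big].$$
Finally, put
$$\lambda=|\varphi'(p)|,\qquad A=\frac{\lambda f(0)}{\pi},\qquad B=\frac{\operatorname{tr}H}{2}.$$
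We have $\lambda>0$ by concavity, and $\kappa=A/(2B)$.

*Step 1: Comparison with the planar distribution.* We claim that
$$D_0(x,h)-\int_{h-w}^hN^+\,dt\ \le\ D_w(x,h)\ \le\ D_0(x,h-w)+\int_{h-w}^hN^-\,dt\qquad(h\ge w), \tag{6}$$
$$D_w(x,h)\le D_0(x,0)+\int_0^{w-h}N^+\,dt+\int_0^hN^-\,dt\qquad(0\le h\le w), \tag{7}$$
$$D_w(x,h)\le D_0(x,|h|)+\int_{|h|}^{|h|+w}N^+\,dt\qquad(h\le0). \tag{8}$$

The function $\psi(t)=\varphi(t)-\omega t$ is concave and is maximized at $G(b)$. It is therefore non-increasing as $t$ moves away from $G(b)$ on either side. For $h\ge w$ and $\tau>0$,
$$G(b)\le G(b+\tau(h-w))\le\Gamma\le G(b+\tau h),$$
and the order is reversed for $\tau<0$. In both cases
$$\psi\big(G(b+\tau h)\big)\le\psi(\Gamma)\le\psi\big(G(b+\tau(h-w))\big).$$
Taking expectations gives (6). In the same way, (7) follows from $\psi(\Gamma)\le\psi(G(b))$. For $h\le0$, the value $G(b+\tau h)$ lies between $G(b)$ and $\Gamma$. Hence $\psi(\Gamma)\le\psi(G(b+\tau h))$, which gives (8).

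*Step 2: The cost of leaving the plane.* We claim that, as $x\to0$ and $t\downarrow0$,
$$D_0(x,t)\le D^*-(B-o(1))\,t^2\log\frac1t,\qquad D_0(0,t)\ge D^*-(B+o(1))\,t^2\log\frac1t. \tag{9}$$

By (4), $D^*-D_0(x,t)=\mathrm E[D^*-D_0(x+tT,0)]$, and the integrand lies in $[0,1]$. The vector $T$ is rotation invariant, with $\Pr(|T|>s)=(1+s^2)^{-1}$. Thus, for fixed $r>0$, we have $\Pr(t|T|>r)=O(t^2)$ and
$$\mathrm E\big[\tfrac12t^2\,T^\top HT\,\mathbb 1(t|T|\le r)\big]=Bt^2\log(1/t)+O(t^2).$$

Given $\eta>0$, use (A2) to choose $r$ so that $D^*-D_0(z,0)$ lies between $(1\pm\eta)\frac12z^\top Hz$ for $|z|\le2r$. For $|x|\le r$, expand $(x+tT)^\top H(x+tT)$ on the event $t|T|\le r$. The cross term has mean zero, and $x^\top Hx\ge0$. Letting $\eta\downarrow0$ proves both bounds.

*Step 3: The gain from the binary variable.* We claim that, as $x\to0$ and $t\downarrow0$,
$$N^+(x,t)\le Ct\log\frac1t,\qquad N^-(x,t)\le(A+o(1))\,t\log^2\frac1t,\qquad-N^+(0,t)\ge(A-o(1))\,t\log^2\frac1t. \tag{10}$$

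Since $q$ is even,
$$N^\pm(x,t)=\int_0^\infty\tau\,J^\pm(x,t\tau)\,q(\tau)\,d\tau,\qquad J^\pm(x,r)=\mathrm E\big[\omega\{\rho^\pm(b+r)-\rho^\pm(b-r)\}\big]. \tag{11}$$
The functions $J^\pm$ are bounded. With $v^\perp=(-\sin\theta,\cos\theta)$,
$$\rho^+(t)=\int f(tv+sv^\perp)\,\mathbb 1(s\sin\theta<t\cos\theta)\,ds,$$
and $\rho^-$ is the integral over the complementary half-line. For $\sin\theta\ne0$, differentiation and (A1) give
$$(\rho^\pm)'(t)=\pm\frac{\cos\theta}{|\sin\theta|}\,f\Big(0,\frac t{\sin\theta}\Big)+O(1),$$
uniformly in $\theta$ and $t$. Writing $m=-\omega\cos\theta$, we obtain
$$J^\pm(x,r)=\mp I(x,r)+O(r),\qquad I(x,r)=\mathrm E\bigg[m\int_{-r}^rf\Big(0,\frac{b+s}{\sin\theta}\Big)\frac{ds}{|\sin\theta|}\bigg]. \tag{12}$$

As $x\to0$, the value $G(b)$ tends to $p$ if $\theta\to0$ and to $1-p$ if $\theta\to\pi$. In both cases $m\to\lambda$. Fix $0<\eta<\min(\lambda,f(0),1/2)$, and choose $\delta\in(0,\eta)$ such that
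$$|m-\lambda|\le\eta\ \text{ if }|x|,|\sin\theta|\le\delta,\qquad|f(0,s)-f(0)|\le\eta\ \text{ if }|s|\le\delta.$$
Let $|x|\le\delta$ and $0<r\le1$. In the rest of this step, $C$ and the implied constants may depend on $\delta$.

The angles with $|\sin\theta|>\delta$ contribute $O(r)$ to $I$. So do those with $|\sin\theta|\le r/\delta$, because they have probability $O(r)$ and the inner integral in (12) is at most $\int f(0,s)\,ds$. The remaining set $\Theta=\{r/\delta<|\sin\theta|\le\delta\}$ satisfies
$$\mathrm E\big[\mathbb 1_\Theta/|\sin\theta|\big]=\tfrac2\pi\log(1/r)+O(1).$$
On $\Theta$ we have $m\ge\lambda-\eta>0$, and $|s/\sin\theta|\le\delta$ for $|s|\le r$. Therefore
$$I(x,r)\ge-Cr,\qquad I(0,r)\ge\tfrac4\pi(\lambda-\eta)(f(0)-\eta)\,r\log(1/r)-Cr. \tag{13}$$

For an upper bound, let $L$ be a Lipschitz constant of $f$. Choose $M$ such that $f(0,\xi)\le f(0)$ for $|\xi|>M$. Put
$$\xi=\frac{s+x_1\operatorname{sign}(\cos\theta)}{\sin\theta}.$$
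Since $1-|\cos\theta|\le|\sin\theta|$, this differs from $(b+s)/\sin\theta$ by at most $2|x|$. Hence
$$f\Big(0,\frac{b+s}{\sin\theta}\Big)\le f(0)+2L\eta+L|\xi|\,\mathbb 1(|\xi|\le M).$$
For every real $a$ we have $\mathrm E[\,|a|\sin^{-2}\theta\ \mathbb 1(|\sin\theta|\ge|a|/M)\,]\le M$. Applying this with $a=s\pm x_1$ shows that the last term contributes $O(r)$ to $I$. Thus
$$I(x,r)\le\tfrac4\pi(\lambda+\eta)(f(0)+2L\eta)\,r\log(1/r)+Cr. \tag{14}$$

Finally, $\tau^2q(\tau)=1/(2\tau)+O(\tau^{-3})$ for $\tau\ge1$. It follows that
$$\int_0^\infty\tau\min(t\tau,1)\,q(\tau)\,d\tau=O\Big(t\log\frac1t\Big),$$
$$\int_0^{1/t}t\tau^2\log\frac1{t\tau}\,q(\tau)\,d\tau=\frac t4\log^2\frac1t+O\Big(t\log\frac1t\Big).$$
Substitute (12)–(14) into (11). One fixed choice of $\eta$ gives the first bound in (10), and letting $\eta\downarrow0$ gives the other two.

*Step 4: Locating the median.* Put $\ell=\log(1/w)$. Apply the lower bound in (6) at the point $(0,\kappa w\ell)$. By (9) and (10),
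$$\max D_w-D^*\ge\big(A\kappa-B\kappa^2-o(1)\big)w^2\ell^3=\big(B\kappa^2-o(1)\big)w^2\ell^3. \tag{15}$$

Now let $(x,h)$ be a median of $F^w$. By (5), $\sup|D_w-D_0|\le Cw$. By (A2) and Theorem 1, the origin is the only maximizer of $D_0$ on $\mathbb R^3$. Lemma 1 gives $(x,h)\to0$, so (9) and (10) apply at the median.

If $h\le0$, then (8) gives
$$D_w(x,h)-D^*\le-ch^2+Cw(|h|+w)\ell\le Cw^2\ell^2.$$
If $0\le h\le w$, then (7) gives the same final bound. Both cases contradict (15), so $h>w$ for small $w$.

Put $\ell'=\log(1/h)\le\ell$. Since $t\log^2(1/t)$ is increasing near $0$, the upper bound in (6) gives
$$D_w(x,h)-D^*\le(A+o(1))\,wh\,\ell'^2-(B-o(1))\,(h-w)^2\ell'.$$
Together with (15), this forces $h\ge cw\ell$, and so $(h-w)/h\to1$. Writing $h=sw\ell$, we obtain
$$B\kappa^2-o(1)\le\frac{\ell'}{\ell}\Big[(A+o(1))s-(B-o(1))s^2\Big].$$
The bracket must be positive. Hence $s$ is bounded, and the factor $\ell'/\ell\le1$ can be dropped. Since $As-Bs^2=B\kappa^2-B(s-\kappa)^2$, we conclude that $s\to\kappa$. □

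***Proof. Proposition 1***

The vector $RS$ has a compactly supported $C^\infty$ density on $\mathbb R^3$, which is positive at $(0,0,r)$ for $1<|r|<2$. Hence (A1) holds and $f(0)>0$.

Under the uniform distribution on $S^2$, the variable $a=S_1\cos\theta+S_2\sin\theta$ is uniform on $[-1,1]$. Given $a$, the variable $a'=-S_1\sin\theta+S_2\cos\theta$ is symmetric with second moment $(1-a^2)/2$. Since $S_1^3-3S_1S_2^2=\operatorname{Re}[e^{3i\theta}(a+ia')^3]$, its conditional mean is $\frac12(5a^3-3a)\cos3\theta$. Integrating over $a\le t/r$ gives, for $|t|\le1$,
$$\Pr(Z\cdot v\le t)=\int k_0(r)\frac{1+t/r}2\,dr+\epsilon\cos3\theta\int k_1(r)\frac{5(t/r)^4-6(t/r)^2+1}{16}\,dr.$$
The right side equals $\frac12+\gamma t+\epsilon\cos3\theta$. Thus $p=\frac12+\epsilon$, which proves (A3). Moreover, for $|x|\le1$,
$$D_0(x)=\mathrm E\,\varphi\big(g(\theta)+\gamma\,x\cdot v\big),\qquad g(\theta)=\tfrac12+\epsilon\cos3\theta. \tag{16}$$
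This function is concave and invariant under rotation by $2\pi/3$. It remains to check (A2).

*Smoothness.* Let $W=[\frac12-\frac\epsilon2,\frac12+\frac\epsilon2]$. With a smooth cutoff, write $\varphi$ as a $C^2$ function plus a continuous function supported in $W$. The first part contributes a $C^2$ function to (16). For small $x$, the second part involves only the six arcs where $|\cos3\theta|\le3/4$. On each arc we can take $t=g(\theta)+\gamma x\cdot v$ as the variable of integration, and the Jacobian is smooth in $x$. So $D_0$ is $C^2$ near $0$. By symmetry, its gradient at $0$ vanishes and its Hessian is a multiple of the identity.

*Non-degeneracy.* Let $\mu=-\varphi''$, a non-negative measure. Then
$$2D_0(0)-D_0(x)-D_0(-x)=\int\mathrm E\big(\gamma|x\cdot v|-|t-g(\theta)|\big)_+\,\mu(dt).$$
For $t\in W$, the equation $g(\theta)=t$ has three solutions spaced $2\pi/3$ apart, and one of them has $|x\cdot v|\ge|x|/2$. The quantity inside the expectation is at least $c|x|$ on an arc of length $c|x|$ around this solution. The integral is therefore at least $c|x|^2\mu(W)$. Since $\varphi$ is not affine on $W$, we have $\mu(W)>0$, and $H$ is positive definite. By concavity, $0$ is the only maximizer in the unit disc.

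*Global maximum.* For $\epsilon=0$, the distribution is rotation invariant. Its depth is non-increasing in $|x|$, equals $1$ at the origin, and is less than $1$ at $|x|=1$. The depth changes uniformly by $O(\epsilon)$. So for small $\epsilon$ there is no maximizer with $|x|\ge1$, and (A2) follows.

*Constants.* For ID depth, (16) equals $1-2\epsilon^2-2\gamma^2|x|^2$. Hence $\operatorname{tr}H=8\gamma^2$, and $|\varphi'(p)|=8\epsilon$.

For IRW depth, (16) equals $1-2\,\mathrm E|\epsilon\cos3\theta+\gamma x\cdot v|$. Each of the six zeros of $\cos3\theta$ contributes $(\gamma x\cdot v)^2/(6\pi\epsilon)$ to the quadratic term of this expectation. The six values of $(x\cdot v)^2$ sum to $3|x|^2$. Hence $\operatorname{tr}H=4\gamma^2/(\pi\epsilon)$, and $|\varphi'(p)|=2$. □

***Proof. Corollaries 2 and 3***

We first record the effect of smoothing. Suppose that $F_u$ is continuous for almost every $u$, as is true for $F^w$ embedded in $\mathbb R^d$. Convolve $F$ with a $C^\infty$ density supported in the ball of radius $\eta$. This changes $F_u$ uniformly by at most $\sup_t\Pr(|X\cdot u-t|\le\eta)$, which tends to $0$ with $\eta$ for almost every $u$. Since $\varphi$ is uniformly continuous, the depths converge uniformly.

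*Part 1:* By Theorem 3 and Proposition 1, there is a compactly supported $F^w$ whose medians all satisfy $y_3>2Kw$. Scale it by $1/w$ and embed it in $\mathbb R^d$. By Theorem 1, the embedding does not change the medians. By Lemma 1, the medians still satisfy $y_3>2K$ after smoothing with a small $\eta\le1/2$. The similarity $x\mapsto(x+\eta e_3)/(1+2\eta)$ now gives the required distribution.

*Part 2:* Empirical probabilities of half-spaces converge uniformly, almost surely [10]. Hence the sample depth converges uniformly to the population depth, and Lemma 1 applies with $E=\{y_3\le K\}$.

*Part 3:* Let the distribution $F$ of part 1 have mean $\nu$ and covariance matrix $\Sigma$. Note that $\nu_3<1$. By Lemma 1, we can fix $\eta>0$ such that, for every $Q$, all medians of $(1-\eta)F+\eta Q$ satisfy $y_3>K$.

For large $s$, the matrix $(sI-(1-\eta)\Sigma)/\eta$ is positive definite. Write it as $\Lambda\Lambda^\top$, where the third row of $\Lambda$ is $(l,0,\dots,0)$ with $l>0$. Let $\xi$ have independent bounded coordinates, each with a density, mean $0$ and variance $1$. By taking $\xi_1$ sufficiently skewed, we can arrange that $\xi_1\le(1-\nu_3)/l$.

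Let $Q$ be the distribution of $\nu+\Lambda\xi$. The mixture is compactly supported in $\{x_3\le1\}$ and has covariance matrix $sI$. Scaling by $s^{-1/2}$ completes the proof of Corollary 2.

For Corollary 3, take Example 1 with $\epsilon$ small enough for both profiles. For small $w$, Theorem 3 shows that the plane
$$y_3=\tfrac12(\kappa_{IRW}+\kappa_{ID})\,w\log(1/w)$$
strictly separates the IRW medians of $F^w$ from its ID medians. By Lemma 1, it still does so after slight smoothing. □
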